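# Terminal-Entropy Control for Arbitrary Quadratic Rate–Distortion Problems: Exact Equivalence and Sharp Discretization Error

Claude

*Autonomous unpublished manuscript*

## Abstract

The rate–distortion (RD) function gives the best tradeoff between compression rate and reconstruction error. Freirich and Weinberger (2026) showed that, under squared error, its Lagrangian is the value of a stochastic control problem that penalizes energy and terminal entropy, provided the optimal reconstruction has a density. This assumption forces the Shannon lower bound to be tight. We remove it, and prove the equivalence for every source with finite second moment. We then determine how accurate the equivalence is when the diffusion is run for $N$ Euler–Maruyama steps. For every such source, the optimal $N$-step cost exceeds the RD Lagrangian by $\kappa/\sqrt{2N}+o(N^{-1/2})$, where $\kappa$ is an explicit functional of the conditional covariance of the source given its reconstruction. The upper bound holds uniformly over sources with a remainder of order $N^{-2/3}$, and this order is optimal.

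## 1 Introduction

The RD function of a continuous source is rarely available in closed form, so it usually has to be computed. One line of work does this through entropic optimal transport (EOT) (Lei et al., 2023; Yang et al., 2023). Freirich and Weinberger (2026) made this connection dynamic. In their Terminal-Entropy Control (TEC) problem, a diffusion starts from the source, and a controller pays for its energy and for the differential entropy of the final state. Their Theorem 3.1 identifies the optimal cost with the RD Lagrangian. Their algorithm, R2D2, minimizes a time discretization of that cost.

Two gaps separate the theorem from its use. First, it assumes that the source and the optimal reconstruction both have densities. This is possible only when the source is a Gaussian convolution, in which case the RD function is already given by the Shannon lower bound (SLB). For a bounded source, it fails at every distortion level. Second, the theorem concerns continuous time. A discretized diffusion cannot end in a singular law, and the resulting error has not been quantified.

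**In this paper**, we close both gaps, assuming only that the source has a finite second moment.

**Our contributions:**

1. We prove the **equivalence of RD and TEC for every source**, with explicit near-optimal controllers. The earlier assumption on the reconstruction turns out to be exactly the condition for attainment. When the SLB is not tight, accuracy $\delta$ costs energy $\Theta(\log(1/\delta))$ (Thm. 3.1).
2. Our main result gives the **exact coefficient of $N^{-1/2}$ in the error of the $N$-step problem**, in every dimension (Thm. 3.2). The lower bound covers all measurable controllers. The optimal reconstruction need not be unique, discrete or smooth.
3. We give a **non-asymptotic upper bound**, with the same coefficient and a source-independent remainder of optimal order.

## 2 Preliminaries

### 2.1 Theoretical background

Throughout, the source $\mathbb P_0$ belongs to $\mathcal P_2(\mathbb R^d)$, the probability laws with finite second moment, and $\epsilon>0$. We write $\varphi_v$ for the density of $\mathcal N(0,vI)$, $H$ for differential entropy, $\mathcal I$ for mutual information, and $\mathrm{Fi}(p)=\int\|\nabla\log p\|^2p$ for Fisher information.

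**Rate–distortion theory** A *plan* is the law $\pi$ of a pair $(X,Y)$ with $X\sim\mathbb P_0$. Its distortion is $D=\frac12\mathbb E\|X-Y\|^2$. The RD Lagrangian is

$$\mathcal L_{RD}=\min_\pi\Phi(\pi),\qquad \Phi(\pi)=\mathcal I(X;Y)+\frac1{2\epsilon}\mathbb E\|X-Y\|^2. \tag{1}$$

The law of $Y$ under an optimal plan is an *optimal reconstruction*. In Lagrangian form, the SLB reads $\mathcal L_{RD}\ge H(\mathbb P_0)-\frac d2\log(2\pi\epsilon)$. Equality holds exactly when $\mathbb P_0=m*\varphi_\epsilon$ for some law $m$ (Berger, 1971).

**Terminal-entropy control** A *controller* is a feedback $u$ together with a weak solution of

$$\mathrm dX_t=u(X_t,t)\,\mathrm dt+\sqrt\epsilon\,\mathrm dW_t,\qquad X_0\sim\mathbb P_0. \tag{2}$$

Its energy and cost are

$$\mathcal E(u)=\frac1{2\epsilon}\mathbb E\int_0^1\|u(X_t,t)\|^2\mathrm dt,\qquad J(u)=\mathcal E(u)+H(X_1)-\frac d2\log(2\pi\epsilon).$$

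Let $\tilde{\mathcal L}_{RD}$ be the infimum of $J$ over finite-energy controllers. Freirich and Weinberger (2026, Thm. 3.1) prove that $\tilde{\mathcal L}_{RD}=\mathcal L_{RD}$ when $\mathbb P_0$ has a density with finite entropy and the following holds.

**Assumption A1:** Some optimal reconstruction has a density with finite differential entropy.

### 2.2 Related work

**Optimal reconstructions** The optimality conditions for Eq. (1) are classical (Berger, 1971; Csiszár, 1974). Zou et al. (2026a) prove existence and tightness in much greater generality. Rose (1994) used analyticity to show that, for scalar sources, the optimal reconstruction is discrete unless the SLB is tight. We use his argument in Thm. 3.1(ii). He also observed that reconstruction points split when the conditional variance reaches $\epsilon$; see Zou et al. (2026b) for a recent analysis. Our constant $\kappa$ measures the distance from this threshold. Wang and Gündüz (2026) study SLB tightness for mixtures. Lemma A.1 collects the facts we need from this theory, and we claim no novelty for it.

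**Schrödinger bridges** Thm. 3.1 combines these facts with Doob's $h$-transform and the identity between energy and relative entropy (Föllmer, 1985; Dai Pra, 1991). The TEC problem, and its link to the backward heat equation, are due to Freirich and Weinberger (2026).

**Time discretization** Rates for piecewise constant controls are known for regular costs (Jakobsen et al., 2019; Reisinger et al., 2025). They do not cover differential entropy, which is not even continuous in the Wasserstein distance. Analyses of diffusion samplers, such as Reeves and Pfister (2025), bound the error for a prescribed drift and target. Here both are re-optimized for each $N$. Our upper bound treats an Euler step as a transport map followed by heat flow, a viewpoint familiar from Langevin sampling (Wibisono, 2018). We know of no earlier rate for discretized TEC.

## 3 Rate–distortion and terminal-entropy control for arbitrary sources

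### 3.1 Problem statement

Fix $N$ and put $\Delta=1/N$. An *$N$-step controller* is a sequence of measurable maps $u_k:\mathbb R^d\to\mathbb R^d$. It drives the chain

$$X^{k+1}=X^k+\Delta\,u_k(X^k)+\sqrt{\epsilon\Delta}\,\xi_k,\qquad X^0\sim\mathbb P_0,\quad 0\le k<N,$$

where the $\xi_k$ are independent standard Gaussian vectors, independent of $X^0$. Define

$$\mathcal E_N=\frac{\Delta}{2\epsilon}\sum_{k<N}\mathbb E\|u_k(X^k)\|^2,\qquad J_N=\mathcal E_N+H(X^N)-\frac d2\log(2\pi\epsilon),\qquad \mathcal L_N=\inf_{\mathcal E_N<\infty}J_N.$$

We want to compare $\tilde{\mathcal L}_{RD}$ and $\mathcal L_N$ with $\mathcal L_{RD}$ without A1. We start in continuous time. All proofs are in App. A.

**Theorem 3.1.** *Let $\mathbb P_0\in\mathcal P_2(\mathbb R^d)$ and $\epsilon>0$. Let $\pi^*$ be an optimal plan with reconstruction $\nu$, and set*

$$u^{(s)}(x,t)=\epsilon\nabla\log(\nu*\varphi_{\epsilon(1-t+s)})(x),\qquad s\ge0.$$

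*(i) We have $\tilde{\mathcal L}_{RD}=\mathcal L_{RD}$. More precisely, for $s>0$,*

$$J(u^{(s)})\le\mathcal L_{RD}+\tfrac d2\log(1+s),\qquad \mathcal E(u^{(s)})\le\mathcal L_{RD}+\tfrac d2\log(1+1/s).$$

*For $s=0$, Eq. (2) has a solution on $[0,1)$ that extends continuously to $t=1$, with $(X_0,X_1)\sim\pi^*$.*

*(ii) The following are equivalent: $\tilde{\mathcal L}_{RD}$ is attained; A1 holds; $\mathbb P_0=m*\varphi_\epsilon$ for some $m$ with finite differential entropy. In that case $u^{(0)}$ is a minimizer.*

*(iii) If $\mathbb P_0$ is not of the form $m*\varphi_\epsilon$, then, as $\delta\downarrow0$,*

$$\inf\{\mathcal E(u):J(u)\le\mathcal L_{RD}+\delta\}=\Theta(\log(1/\delta)).$$

The function $q_t=\nu*\varphi_{\epsilon(1-t)}$ solves the backward heat equation. Thus the score feedback of Freirich and Weinberger (2026, Thm. 3.2) produces an optimal plan for every source, if the equation is started from $\nu*\varphi_\epsilon$ in place of $\mathbb P_0$.

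### 3.2 The steps–accuracy tradeoff

Under any optimal plan, $0\preceq\operatorname{Cov}(X\mid Y)\preceq\epsilon I$ (Lemma A.1). We may therefore define

$$\kappa=\min_{\pi\text{ optimal}}\ \mathbb E_\pi\operatorname{tr}\Big[\big(I-\epsilon^{-1}\operatorname{Cov}(X\mid Y)\big)^{1/2}\Big]\in[0,d]. \tag{3}$$

If $\mathbb P_0$ has a density, there is only one optimal plan.

**Theorem 3.2.** *Let $\mathbb P_0\in\mathcal P_2(\mathbb R^d)$ and $\epsilon>0$.*

*(i) As $N\to\infty$,*

$$\boxed{\ \mathcal L_N=\mathcal L_{RD}+\frac{\kappa}{\sqrt{2N}}+o\big(N^{-1/2}\big).\ } \tag{4}$$

*(ii) There is a constant $C_d$, depending only on $d$, such that for all $N\ge4$,*

$$0\le\mathcal L_N-\mathcal L_{RD}\le\frac{\kappa}{\sqrt{2N}}+C_dN^{-2/3}. \tag{5}$$

*The exponent $2/3$ cannot be increased: for $\mathbb P_0=\mathcal N(0,\epsilon I)$, we have $\kappa=0$ and $\mathcal L_N-\mathcal L_{RD}=\Theta(N^{-2/3})$.*

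*(iii) Under A1, with optimal reconstruction $\nu$, we have $\mathcal L_N-\mathcal L_{RD}\le\epsilon\,\mathrm{Fi}(\nu)/(4N)$.*

For intuition only, take $d=\epsilon=1$ and blur a reconstruction point $y$ to variance $\sigma$. This raises the RD cost by about $a\sigma/2$, where $a=1-\operatorname{Var}(X\mid Y=y)$. Reaching the blurred law in steps of length $\Delta$ costs an extra $\Delta/(4\sigma)$. The minimum of the sum is $\sqrt{a\Delta/2}$, as for the ground state of a harmonic oscillator. The main task is to show that no controller does better, whatever the geometry of the reconstruction.

If $D$ is the distortion of a plan attaining Eq. (3), then $a\le\sqrt a$ on $[0,1]$ and Cauchy–Schwarz give

$$d-\frac{2D}\epsilon\ \le\ \kappa\ \le\ \sqrt{d\Big(d-\frac{2D}\epsilon\Big)}.$$

So the error has order $N^{-1/2}$ exactly when $D$ is smaller than $d\epsilon/2$, the value predicted by the SLB.

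### 3.3 Special cases

**Gaussian source** Let the source covariance have eigenvalues $\sigma_i^2>0$. By reverse water-filling, $\operatorname{Cov}(X\mid Y)$ has eigenvalues $\min(\sigma_i^2,\epsilon)$. Hence

$$\kappa=\sum_{i=1}^d\big(1-\sigma_i^2/\epsilon\big)_+^{1/2}.$$

For a scalar source, the error is $O(N^{-1})$ if $\epsilon<\sigma^2$, $\Theta(N^{-2/3})$ if $\epsilon=\sigma^2$, and $\Theta(N^{-1/2})$ if $\epsilon>\sigma^2$.

**Bounded source** A bounded source is never a Gaussian convolution. For every $\epsilon$, TEC has the correct value but no minimizer, and Thm. 3.1(iii) applies.

**Low-dimensional source** If the source lies in an affine subspace of dimension $k$, then $\operatorname{Cov}(X\mid Y)$ has rank at most $k$. Hence $\kappa\ge d-k$ for every $\epsilon$. A point mass has the largest possible value, $\kappa=d$.

## 4 Consequences for R2D2

With exact expectations and exact entropy, the pair $(\hat R,\hat D)$ reported by R2D2 satisfies $\hat R+\hat D/\epsilon=J_N$. The supporting line of the true RD curve with the same slope is $R+D/\epsilon=\mathcal L_{RD}$. Eq. (4) is therefore a bias in the estimated Lagrangian that no choice of network or amount of training removes. When $\kappa>0$, the number of uniform steps needed for accuracy $\delta$ is $(1+o(1))\kappa^2/(2\delta^2)$.

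The expansion also shows how to cancel the leading term without knowing $\kappa$. For every source,

$$2\mathcal L_{4N}-\mathcal L_N=\mathcal L_{RD}+o(N^{-1/2}).$$

## 5 Conclusion

TEC computes the quadratic RD Lagrangian of every source with finite second moment. The $N^{-1/2}$ term of its discretization error is determined by the conditional covariance of an optimal plan. Our lower bound is asymptotic for each fixed source. When $\kappa=0$, we prove an $O(N^{-2/3})$ bound but do not determine the exact order for every source. Sampling and optimization errors are not treated here.

## A Proofs

The rescaling $x\mapsto x/\sqrt\epsilon$ preserves all costs, all energies and $\kappa$. We therefore set $\epsilon=1$. We use the following standard results.

- **(S1)** If $\mathrm dX_t=\beta_t\,\mathrm dt+\mathrm dW_t$ in the filtration of $X$, then the relative entropy of the law of $X$ with respect to Brownian motion with the same initial law equals $\frac12\mathbb E\int\|\beta_t\|^2\mathrm dt$, whenever either is finite (Föllmer, 1985; Lehec, 2013).
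- **(S2)** If $t\mapsto R_t\in L^2$ is continuous on $[a,b]$ and $C^1$ on $(a,b)$, then the laws of $R_a$ and $R_b$ satisfy $W_2^2\le(b-a)\int_a^b\mathbb E\|\mathbb E[\dot R_t\mid R_t]\|^2\mathrm dt$ (Ambrosio et al., 2008, Thm. 8.3.1). If the initial law of a transport has a density, the Wasserstein distance $W_2$ is attained by a map (Brenier, 1991).
- **(S3)** For $m\in\mathcal P_2$ with finite entropy, $H(m*\varphi_v)-H(m)=\frac12\int_0^v\mathrm{Fi}(m*\varphi_r)\,\mathrm dr$ (de Bruijn's identity; Barron, 1986). Fisher information is convex, so convolution does not increase it.
- **(S4)** $W_2^2(m,\mathcal N(a,vI))\le2v\,D_{\rm KL}(m\|\mathcal N(a,vI))$ (Talagrand, 1996).
- **(S5)** $D_{\rm KL}(P\|Q)\ge\mathbb E_P\psi-\log\mathbb E_Qe^\psi$ for $P$-integrable $\psi$ (Donsker–Varadhan).

### A.1 The static problem

Let $g(x)=e^{-\|x\|^2/2}$. For a law $m$, put

$$F(m)=-\int\log(g*m)\,\mathrm d\mathbb P_0,\qquad \pi_m(\mathrm dx,\mathrm dy)=\mathbb P_0(\mathrm dx)\frac{g(x-y)\,m(\mathrm dy)}{(g*m)(x)}.$$

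Since $\mathbb P_0\in\mathcal P_2$, we have $0\le F(m)<\infty$. For a plan $\pi$ with second marginal $\pi_Y$, the chain rule gives

$$\Phi(\pi)+D_{\rm KL}(\pi_Y\|m)=F(m)+D_{\rm KL}(\pi\|\pi_m). \tag{6}$$

In particular, $F(\pi_Y)\le\Phi(\pi)$ and $\Phi(\pi_m)\le F(m)$.

**Lemma A.1.**

*(a) We have $\mathcal L_{RD}=\min F$. Every minimizing sequence of $F$ has a subsequence converging weakly to a minimizer. The optimal plans are the $\pi_\nu$ with $\nu$ a minimizer, and $\pi_\nu$ has second marginal $\nu$.*

*(b) The measure $\rho=\mathbb P_0/(g*\nu)$ and the function $K=1-g*\rho$ do not depend on the minimizer $\nu$. The function $K$ is nonnegative, real analytic, and bounded together with each of its derivatives. It vanishes $\nu$-a.e., and $F(m)\ge\mathcal L_{RD}+\int K\,\mathrm dm$ for every law $m$.*

*(c) Under $\pi_\nu$, we have $\mathbb E[e^{z\cdot(X-Y)}\mid Y]\le e^{\|z\|^2/2}$ for all $z$, and*

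$$\mathbb E[X\mid Y]=Y,\qquad I-\operatorname{Cov}(X\mid Y)=\nabla^2K(Y)\succeq0.$$

*Proof.* (a) A minimizing sequence has a vague subsequential limit $m$. Along the subsequence, the convolutions with $g$ converge pointwise, so Fatou's lemma gives $F(m)\le\inf F$. Thus $m\ne0$. Its mass is one, since normalizing would otherwise lower $F$. The convergence is therefore weak. The other claims follow from Eq. (6).

(b) By strict convexity of $-\log$, all minimizers have the same $g*\nu$, $\mathbb P_0$-a.e. By monotone convergence, the right derivative of $t\mapsto F((1-t)\nu+t\delta_y)$ at zero is $K(y)$. Hence $0\le K\le1$. Fubini's theorem gives $\int K\,\mathrm d\nu=0$. The bound on $F(m)$ follows from $-\log r\ge1-r$, with $r=(g*m)/(g*\nu)$. Finally, $g*\rho$ extends to an entire function with $|(g*\rho)(y+iz)|\le e^{\|z\|^2/2}$, and Cauchy's estimates bound its derivatives on $\mathbb R^d$.

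(c) Given $Y=y$, the law of $X$ is $g(x-y)\rho(\mathrm dx)$. Thus the conditional moment generating function of $X-Y$ is $e^{\|z\|^2/2}(1-K(y+z))$. Differentiate it at $z=0$, using that $y$ is a zero, and hence a minimum, of $K$. $\square$

By (a), the minimizers form a weakly compact set, so by (b) and (c) the minimum in Eq. (3) is attained. If $\mathbb P_0$ has a density, analyticity determines $g*\nu$ everywhere, so $\nu$ is unique.

We need one more identity. Let $\omega_T(\mathrm dx,\mathrm dy)=\mathbb P_0(\mathrm dx)\varphi_T(y-x)\,\mathrm dy$. If a plan $\pi$ has finite second moments and $D_{\rm KL}(\pi\|\omega_T)<\infty$, then $H(Y\mid X)$ and $H(Y)$ are finite, and

$$D_{\rm KL}(\pi\|\omega_T)+H(Y)-\tfrac d2\log(2\pi)=\mathcal I(X;Y)+\frac{\mathbb E\|X-Y\|^2}{2T}+\tfrac d2\log T. \tag{7}$$

### A.2 Proof of Thm. 3.1

**(i)** Let $u$ have finite energy and endpoint law $\pi$. By (S1) and data processing, $\mathcal E(u)\ge D_{\rm KL}(\pi\|\omega_1)$. Eq. (7) and Lemma A.1 give

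$$J(u)\ge\Phi(\pi)\ge\mathcal L_{RD}+\mathbb EK(X_1)\ge\mathcal L_{RD}. \tag{8}$$

Conversely, let $m=\nu*\varphi_s$, with $m=\nu$ if $s=0$, and let $q_t=m*\varphi_{1-t}$. Join a pair with law $\pi_m$ by a Brownian bridge. On $[0,t]$, for $t<1$, the resulting process has density $q_t(X_t)/q_0(X_0)$ with respect to Brownian motion started from $\mathbb P_0$. By Girsanov's theorem, it solves Eq. (2) with drift $u^{(s)}$. This proves the claim for $s=0$.

By (S1), the energy of this process is $D_{\rm KL}(\pi_m\|\omega_1)$. When this is finite, Eq. (7) gives $J(u^{(s)})=\Phi(\pi_m)\le F(m)$. For $s>0$, the density of $m$ is at most $(2\pi s)^{-d/2}$, so

$$\mathcal E(u^{(s)})=\mathbb E\log m(X_1)+F(m)+\tfrac d2\log(2\pi)\le F(m)-\tfrac d2\log s.$$

Also $\varphi_{1+s}\ge(1+s)^{-d/2}\varphi_1$, so $F(m)\le\mathcal L_{RD}+\frac d2\log(1+s)$. Both bounds follow.

**(ii)** If the infimum is attained, Eq. (8) shows that the endpoint plan is optimal. Its second marginal has finite entropy, so A1 holds.

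Under A1, the analytic function $K$ vanishes on a set of positive Lebesgue measure, so $K\equiv0$. This says that $\int e^{x\cdot y}g(x)\rho(\mathrm dx)=e^{\|y\|^2/2}$ for all $y$. Thus $g\rho=\mathcal N(0,I)$, and $\mathbb P_0=(g*\nu)\rho=\nu*\varphi_1$ for every minimizer $\nu$.

Finally, suppose that $\mathbb P_0=m_0*\varphi_1$. Then

$$F(m)-F(m_0)=D_{\rm KL}(\mathbb P_0\|m*\varphi_1), \tag{9}$$

so $\nu=m_0$ is the unique minimizer, and $\mathcal L_{RD}=H(\mathbb P_0)-\frac d2\log(2\pi)$. If $H(\nu)$ is finite, then $D_{\rm KL}(\pi_\nu\|\omega_1)=H(\mathbb P_0)-H(\nu)$ is finite. Hence $J(u^{(0)})=\mathcal L_{RD}$.

**(iii)** For the upper bound, take $s=e^{2\delta/d}-1$ in (i). For the lower bound, let $J(u)\le\mathcal L_{RD}+\delta$ with $\delta<1/2$. By Eq. (8), $\mathbb EK(X_1)\le\delta$, and $\mathbb E\|X_1\|^2$ is bounded independently of $u$ and $\delta$. So there is a fixed ball $O$ with $p:=\Pr(X_1\in O)\ge1/2$.

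The proof of (ii) shows that $K\not\equiv0$. By Weierstrass preparation, $\int_OK^{-\alpha}<\infty$ for some $\alpha>0$. Apply Gibbs' inequality with the density proportional to $\varphi_1K^{-\alpha\mathbf 1_O}$, and then Jensen's inequality:

$$H(X_1)\le C+\alpha\,\mathbb E[\mathbf 1_O(X_1)\log K(X_1)]\le C+\alpha p\log\frac\delta p\le C+\frac\alpha2\log(2\delta).$$

Since $J(u)\ge0$, we get $\mathcal E(u)\ge\frac\alpha2\log(1/\delta)-C'$. $\square$

### A.3 Proof of Thm. 3.2: upper bounds

**Lemma A.2.** *Let $X,V$ be random vectors, with $V$ having moments of all orders. Let $G$ be a standard Gaussian independent of them, and put $R(\theta,v)=X+\theta V+\sqrt v\,G$. For polynomials $p_1,\dots,p_n$, the function*

$$\Psi(\theta,v)=\mathbb E\prod_{l=1}^n\mathbb E[p_l(V,G)\mid R(\theta,v)]$$

*is smooth for $v>0$, and $|\partial_\theta^i\partial_v^j\Psi|\le Cv^{-i/2-j}$. The constant depends only on $d,i,j$, the polynomials, and bounds on the moments of $V$.*

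*Proof.* With $z=(x-X-\theta V)/\sqrt v$, put $m_p(x)=\mathbb E[p(V,z)\varphi_v(x-X-\theta V)]$. Then $\Psi=\int m_1^{1-n}\prod_lm_{p_l}\,\mathrm dx$. By the Hölder and Jensen inequalities, the $L^1$ norm of this integrand is at most $\prod_l\|p_l(V,G)\|_{L^n}$, uniformly in $(\theta,v)$. Moreover,

$$\sqrt v\,\partial_\theta m_p=m_{(V\cdot z)p-V\cdot\nabla_zp},\qquad 2v\,\partial_vm_p=m_{(\|z\|^2-d)p-z\cdot\nabla_zp}.$$

Hence $\sqrt v\,\partial_\theta$ and $v\,\partial_v$ send the integrand to finite linear combinations of integrands of the same type. The uniform $L^1$ bounds and Fubini's theorem show that all such integrals are locally Lipschitz, and that they may be differentiated under the integral sign. Induction finishes the proof. $\square$

The next lemma converts a smoothed plan into an $N$-step controller. In this subsection, constants depend only on $d$.

**Lemma A.3.** *Let $N\ge4$ and $s=\sqrt{\Delta/2}$. In Lemma A.2, suppose that $X\sim\mathbb P_0$ and that $\mathbb E\|V\|^p\le C_{p,d}$ for all $p$. Let $Z=X+V+\sqrt s\,G$, and let $\pi$ be the law of $(X,Z)$. Then*

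$$\mathcal L_N\le\Phi(\pi)+\frac\Delta4\mathrm{Fi}(Z)+C\Delta^{3/4}.$$

*Proof.* Let $T=1-\Delta$ and $t_k=k\Delta$. Note that $s\le T/2$. For $t\in[0,T]$, define

$$\theta_t=t/T,\qquad w_t=T-(T-s)\theta_t,\qquad v_t=\theta_tw_t,\qquad\lambda_t=1-w_t/T.$$

Then $\dot v_t=1-2\lambda_t$ and $0\le\lambda_t\le\theta_t$. The function $w_t$ decreases from $T$ to $s$ with slope at most $-1/2$. Put

$$e(t,v)=\mathbb E\Big\|\mathbb E\Big[\frac VT-\frac{\lambda_tG}{\sqrt v}\ \Big|\ R(\theta_t,v)\Big]\Big\|^2.$$

*Step 1: a continuous reference.* Join $X$ to $Z$ by a Brownian bridge $(R_t)$ on $[0,T]$. The relative entropy of this process with respect to Brownian motion is $D_{\rm KL}(\pi\|\omega_T)$, which is finite. Its drift in its own filtration is the conditional expectation of $(Z-R_t)/(T-t)$.

We can write $R_t=X+\theta_tV+\sqrt{v_t}\,G_t$, with $G_t$ a standard Gaussian independent of $(X,V)$. Gaussian conditioning gives $\mathbb E[\sqrt s\,G\mid X,V,G_t]=s\theta_tG_t/\sqrt{v_t}$. Since $s\theta_t-v_t=-\lambda_t(T-t)$,

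$$\mathbb E\Big[\frac{Z-R_t}{T-t}\ \Big|\ X,V,G_t\Big]=\frac VT-\frac{\lambda_tG_t}{\sqrt{v_t}}.$$

By (S1) and Jensen's inequality,

$$\frac12\int_0^Te(t,v_t)\,\mathrm dt\le D_{\rm KL}(\pi\|\omega_T). \tag{10}$$

*Step 2: the controller.* Let $\beta_k$ be the law of $R_{t_k}$, so that $\beta_0=\mathbb P_0$ and $\beta_{N-1}$ is the law of $Z$. Put $r_t=t_k-t$ on $(t_{k-1},t_k]$. On this interval, the curve $R(\theta_t,v_t+r_t)$ runs from law $\beta_{k-1}*\varphi_\Delta$ to law $\beta_k$. Its derivative is $V/T-\lambda_tG/\sqrt{v_t+r_t}$. By (S2),

$$W_2^2(\beta_{k-1}*\varphi_\Delta,\beta_k)\le\Delta\int_{t_{k-1}}^{t_k}e(t,v_t+r_t)\,\mathrm dt.$$

Take $u_0=0$. For $1\le k<N$, let $x\mapsto x+\Delta u_k(x)$ be the optimal transport map between these two laws. Then $X^k\sim\beta_{k-1}*\varphi_\Delta$ for $1\le k\le N$, and step $k$ has energy $W_2^2/(2\Delta)$. By (S3), $H(X^N)\le H(Z)+\frac\Delta2\mathrm{Fi}(Z)$. With Eqs. (7) and (10), this gives

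$$J_N\le\Phi(\pi)+\frac\Delta2\mathrm{Fi}(Z)+\frac12\int_0^T\big[e(t,v_t+r_t)-e(t,v_t)\big]\mathrm dt+C\Delta. \tag{11}$$

*Step 3: the integral is at most $-\frac\Delta2\mathrm{Fi}(Z)+C\Delta^{3/4}$.* Let

$$f(\theta,v)=\mathrm{Fi}(R(\theta,v))=v^{-1}\mathbb E\|\mathbb E[G\mid R(\theta,v)]\|^2.$$

Expand the square to write $e(t,v)=\lambda_t^2f(\theta_t,v)+e_0(t,v)$. Lemma A.2 gives

$$|\partial_\theta^i\partial_v^jf|\le Cv^{-1-i/2-j}\quad(i+j\le2),\qquad|\partial_ve_0|\le C(v^{-1}+\lambda_tv^{-3/2}).$$

Using $\log(1+x)\le Cx^{3/4}$, the contribution of $e_0$ is at most

$$C\int_0^T\Big[\log\Big(1+\frac\Delta{\theta_tw_t}\Big)+\Delta\,\theta_t^{-1/2}w_t^{-3/2}\Big]\mathrm dt\le C\big(\Delta^{3/4}+\Delta s^{-1/2}\big).$$

Choose a grid point $t_*\in[T/3,2T/3]$. The contribution of $f$ on $[0,t_*]$ is nonpositive by (S3). On $[t_*,T]$ we have $v_t\ge w_t/3$. There, the function $j_t=\partial_vf(\theta_t,v_t)$ satisfies $j_t=O(w_t^{-2})$ and $\frac{\mathrm d}{\mathrm dt}j_t=O(w_t^{-3})$. Since $\lambda_t^2=1+O(w_t)$ and $\dot v_t=-1+O(w_t)$,

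$$\lambda_t^2\big[f(\theta_t,v_t+r_t)-f(\theta_t,v_t)\big]=r_tj_t+O(\Delta w_t^{-1}+\Delta^2w_t^{-3}),$$

$$\frac{\mathrm d}{\mathrm dt}f(\theta_t,v_t)=-j_t+O(w_t^{-3/2}).$$

The primitive of $r_t-\Delta/2$ vanishes on the grid and is bounded by $\Delta^2$. Integrating by parts, and using $f(\theta_{t_*},v_{t_*})\le C$ and $f(1,s)=\mathrm{Fi}(Z)$, we obtain

$$\int_{t_*}^Tr_tj_t\,\mathrm dt=\frac\Delta2\int_{t_*}^Tj_t\,\mathrm dt+O(\Delta^2s^{-2})=-\frac\Delta2\mathrm{Fi}(Z)+O(\Delta s^{-1/2}+\Delta^2s^{-2}).$$

Because $s=\sqrt{\Delta/2}$, all the integrated errors are $O(\Delta^{3/4})$. Substitution in Eq. (11) proves the lemma. $\square$

**Proof of the upper bound in Eq. (5).** Let $(X,Y)$ attain Eq. (3), and let $A=I-\operatorname{Cov}(X\mid Y)$. Define the matrix $\Sigma=\sigma(A)$, where

$$\sigma(a)=\min\big\{\sqrt{\Delta/(2a)},\ \Delta^{1/3}\big\}.$$

Then $sI\preceq\Sigma\preceq I$. With new independent standard Gaussians $G',G$, set

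$$V=-(I-\Sigma)(X-Y)+(\Sigma-sI)^{1/2}G',\qquad Z=X+V+\sqrt s\,G.$$

Lemma A.1(c) gives the moment bounds on $V$ required in Lemma A.3.

Given $(X,Y)$, the law of $Z$ is $\mathcal N(Y+\Sigma(X-Y),\Sigma)$. By convexity, $\mathrm{Fi}(Z)\le\mathbb E\operatorname{tr}\Sigma^{-1}$. Comparing this conditional law with $\mathcal N(Y,\Sigma)$ bounds $\mathcal I(X;Z\mid Y)$, and gives

$$\mathcal I(X;Z)\le\mathcal I(X;Y)+\tfrac12\mathbb E\operatorname{tr}[\Sigma(I-A)].$$

Also, $\mathbb E\|Z-X\|^2=\mathbb E\operatorname{tr}[(I-\Sigma)^2(I-A)+\Sigma]$. Lemma A.3 now yields

$$\mathcal L_N-\mathcal L_{RD}\le\mathbb E\operatorname{tr}\Big[\tfrac12\Sigma A+\tfrac12\Sigma^2+\tfrac\Delta4\Sigma^{-1}\Big]+C\Delta^{3/4}.$$

Since $1/\sigma(a)\le\sqrt{2a/\Delta}+\Delta^{-1/3}$, each eigenvalue $a$ of $A$ contributes at most $\sqrt{a\Delta/2}+\frac34\Delta^{2/3}$. $\square$

**Proof of Thm. 3.2(iii).** By Thm. 3.1(ii), $\mathbb P_0=\nu*\varphi_1$. Let $\nu_k=\nu*\varphi_{1-k\Delta}$ and $H_k=H(\nu_k)$. By (S2) and (S3), applied to the heat flow,

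$$W_2^2(\nu_k,\nu_l)\le\tfrac12(l-k)\Delta\,(H_k-H_l),\qquad k<l.$$

At step $0$, transport $\nu_0$ optimally to $\nu_1$. At step $k\ge1$, transport $\nu_{k-1}$ optimally to $\nu_{k+1}$. Then $X^{k+1}\sim\nu_k$, and

$$\mathcal E_N\le\tfrac14(H_0-H_1)+\tfrac12\sum_{k=1}^{N-1}(H_{k-1}-H_{k+1})\le H_0-\tfrac12(H_{N-1}+H_N).$$

Hence $J_N-\mathcal L_{RD}\le\frac12(H_{N-1}-H_N)\le\frac\Delta4\mathrm{Fi}(\nu)$. Undoing the rescaling gives the factor $\epsilon$. $\square$

### A.4 Proof of Thm. 3.2: lower bounds

Let $\mathsf P$ be the law of a finite-energy controlled chain, $\pi$ its endpoint law, and $\mathsf W$ the law of the uncontrolled chain. The chain rule gives

$$\mathcal E_N=D_{\rm KL}(\mathsf P\|\mathsf W)=D_{\rm KL}(\pi\|\omega_1)+B,$$

where $B=\mathbb E\,D_{\rm KL}\big(\mathsf P(\cdot\mid X^0,X^N)\,\|\,\mathsf W(\cdot\mid X^0,X^N)\big)$. By Eq. (7) and Lemma A.1,

$$J_N=\Phi(\pi)+B\ge F(\mathrm{law}(X^N))+B\ge\mathcal L_{RD}+\mathbb EK(X^N)+B. \tag{12}$$

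This proves the left inequality in Eq. (5). The next lemma shows that the last two terms cannot both be too small.

**Lemma A.4.** *Let $U\ge0$ be smooth and bounded together with each of its derivatives. Let $h=N^{-\beta}$, with $0<\beta<1$. Consider controllers along a sequence $N\to\infty$ such that $J_N$ is bounded, $B\to0$, $\mathbb EU(X^N)=O(h)$, and the law of $X^N$ converges weakly to $\nu$. Then*

$$\liminf\Big[\frac h\Delta B+\frac1h\mathbb EU(X^N)\Big]\ge\frac1{\sqrt2}\int\operatorname{tr}\big[(\nabla^2U)^{1/2}\big]\,\mathrm d\nu.$$

The integral is well defined, since $\nu$ is carried by $\{U=0\}$, where $\nabla^2U\succeq0$.

*Proof.* Fix $\gamma\in(0,1)$ and $M\ge1$. Constants may depend on $\gamma$, $M$, $U$ and the sequence. All error terms are uniform in the step index $k$.

*Step 1: test fields.* Write $A=\nabla^2U(x)$ and $\Pi=A^2(A^2+\gamma I)^{-3/2}$. Then $\Pi$ is bounded and $\Pi A\Pi\preceq\Pi$. Taylor's formula gives

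$$0\le U(x-\Pi\nabla U)\le U-\tfrac12\nabla U^\top\Pi\nabla U+C\|\nabla U\|^3.$$

A nonnegative function with bounded Hessian satisfies $\|\nabla U\|^2\le CU$. Therefore $\nabla U^\top\Pi\nabla U\le2U(1+C'\sqrt U)$.

Choose a smooth $\chi:\mathbb R\to[0,1-\gamma]$ with $\chi(0)=1-\gamma$, supported so close to zero that $\chi(U)^2(1+C'\sqrt U)\le1$. Define the commuting symmetric matrices

$$\Gamma=\sqrt2\,\chi(U)\,A(A^2+\gamma I)^{-3/4},\qquad S=A\Gamma\succeq0.$$

Since $\Gamma^2=2\chi(U)^2\Pi$,

$$\|\Gamma\nabla U\|^2\le4U. \tag{13}$$

For $s\in[0,M]$, put

$$\Lambda_s=S(I+sS)^{-1},\qquad b_s=(I+sS)^{-1}\Gamma\nabla U,\qquad Q_s=b_s^\top\Lambda_sb_s.$$

These functions of $(s,x)$ are bounded, as is each of their derivatives. We have $b_s=O(\|\nabla U\|)$, and the Jacobian of $b_s$ is $\Lambda_s+O(\|\nabla U\|)$. Consequently,

$$\begin{aligned}\operatorname{div}(\Lambda_sb_s)&=\operatorname{tr}\Lambda_s^2+O(\|\nabla U\|),&\nabla Q_s&=O(\|\nabla U\|),\\ \nabla^2Q_s&=2\Lambda_s^3+O(\|\nabla U\|),&\partial_sQ_s&=O(U).\end{aligned} \tag{14}$$

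*Step 2: the state near the final time.* Consider the indices $k$ with $\tau:=1-(k+1)\Delta\in[0,Mh]$, and put $s=\tau/h$. For large $N$, they all satisfy $k\ge N/2$.

Under $\mathsf W$, given the endpoints, $X^{k+1}$ has law $\mathcal N((1-\tau)X^N+\tau X^0,\tau(1-\tau)I)$. By data processing, its conditional law under $\mathsf P$ has mean relative entropy at most $B$ with respect to this Gaussian. Also, $\mathbb E\|X^N-X^0\|^2\le2J_N$ by Eq. (12).

Apply (S4) conditionally on the endpoints, choosing the couplings measurably (Villani, 2009, Cor. 5.22). This gives a standard Gaussian $\zeta$, independent of the endpoints, such that

$$X^{k+1}=X^N+\sqrt\tau\,\zeta+z,\qquad\|z\|_{L^2}\le\sqrt{2\tau B}+O(\tau)=o(\sqrt h).$$

Since $\nabla U$ is Lipschitz and $\mathbb E\|\nabla U(X^N)\|^2=O(h)$, it follows that

$$\|\nabla U(X^{k+1})\|_{L^2}=O(\sqrt h),\qquad\|X^{k+1}-X^0\|_{L^2}=O(1). \tag{15}$$

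By Eq. (14), deleting $z$ changes $\mathbb EQ_s(X^{k+1})$ by $O(\sqrt h\|z\|_{L^2}+\|z\|_{L^2}^2)=o(h)$. A second-order Taylor expansion in $\sqrt\tau\,\zeta$ then gives the first identity below. The second follows from the Lipschitz property of $\Lambda_s$.

$$\begin{aligned}\mathbb EQ_s(X^{k+1})&=\mathbb E\big[Q_s+sh\operatorname{tr}\Lambda_s^3\big](X^N)+o(h),\\ \mathbb E\operatorname{tr}\Lambda_s^2(X^{k+1})&=\mathbb E\operatorname{tr}\Lambda_s^2(X^N)+o(1).\end{aligned} \tag{16}$$

*Step 3: the cost of one step.* Apply the chain rule backwards in time to write $B=\sum_{k=1}^{N-1}B_k$. Here $B_k\ge0$ is the mean relative entropy between the conditional laws, under $\mathsf P$ and $\mathsf W$, of $\eta=X^{k+1}-X^k$ given $\mathcal G_k=\sigma(X^0,X^{k+1},\dots,X^N)$. Under $\mathsf W$, this law is $\mathcal N(\bar\eta,\Delta'I)$, with

$$\bar\eta=\frac{X^{k+1}-X^0}{k+1},\qquad\Delta'=\frac k{k+1}\Delta.$$

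Under $\mathsf P$, Eq. (15) gives $\|\bar\eta\|_{L^2}=O(\Delta)$.

In this step, $\Lambda,b,Q$ denote the fields with parameter $s$, evaluated at $X^{k+1}$. They are $\mathcal G_k$-measurable. We apply (S5), conditionally on $\mathcal G_k$, to

$$\psi(\eta)=\frac1{2h}\eta^\top\Lambda\eta+\frac\Delta{h^2}\eta^\top\Lambda b.$$

Since $\Delta/h\to0$, the following Gaussian integral is finite for large $N$:

$$\log\mathbb E_{\mathsf W}[e^\psi\mid\mathcal G_k]=\psi(\bar\eta)-\tfrac12\log\det\big(I-\tfrac{\Delta'}h\Lambda\big)+\tfrac{\Delta'}2\nabla\psi(\bar\eta)^\top\big(I-\tfrac{\Delta'}h\Lambda\big)^{-1}\nabla\psi(\bar\eta).$$

By Eq. (15), $\|b\|_{L^2}=O(\sqrt h)$. So the first and third terms have $\mathsf P$-means $O(\Delta^2h^{-3/2})$ and $O(\Delta^3h^{-3})$, respectively. Expanding the determinant, and using $\Lambda\succeq0$ and $\Delta'\le\Delta$, we get

$$\mathbb E\log\mathbb E_{\mathsf W}[e^\psi\mid\mathcal G_k]\le\frac\Delta{2h}\mathbb E\operatorname{tr}\Lambda+\frac{\Delta^2}{h^2}\Big(\frac14\mathbb E\operatorname{tr}\Lambda^2+o(1)\Big). \tag{17}$$

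Under $\mathsf P$, we have $\eta=\Delta u+\sqrt\Delta\,\xi_k$, where $u=u_k(X^k)$. Gaussian integration by parts in $\xi_k$, which involves no derivative of $u_k$, gives

$$\begin{aligned}\mathbb E[\eta^\top\Lambda b]&=\Delta\,\mathbb E\big[u^\top\Lambda b+\operatorname{div}(\Lambda b)\big],\\ \mathbb E[\eta^\top\Lambda\eta]&=\Delta\,\mathbb E\operatorname{tr}\Lambda+\Delta^2\,\mathbb E\Big[u^\top\Lambda u+\sum_{i,j}\big(2u_i\partial_j\Lambda_{ij}+\partial_i\partial_j\Lambda_{ij}\big)\Big],\end{aligned}$$

where $i,j$ index coordinates. Completing the square gives $\frac12u^\top\Lambda u+h^{-1}u^\top\Lambda b\ge-Q/(2h^2)$. With Eqs. (14) and (15), this yields

$$\mathbb E\psi\ge\frac\Delta{2h}\mathbb E\operatorname{tr}\Lambda+\frac{\Delta^2}{h^2}\Big(\mathbb E\Big[\operatorname{tr}\Lambda^2-\frac Q{2h}\Big]-Ch\,\mathbb E\|u\|-o(1)\Big).$$

Subtract Eq. (17) and use Eq. (16):

$$B_k\ge\frac{\Delta^2}{h^2}\Big(\mathbb E\Big[\frac34\operatorname{tr}\Lambda_s^2-\frac s2\operatorname{tr}\Lambda_s^3-\frac{Q_s}{2h}\Big](X^N)-Ch\,\mathbb E\|u_k(X^k)\|-o(1)\Big). \tag{18}$$

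*Step 4: summation.* The noise of the last step gives $H(X^N)\ge\frac d2\log(2\pi e\Delta)$. Since $J_N$ is bounded, $\mathcal E_N=O(\log N)$. Summing over the indices under consideration, Cauchy–Schwarz gives

$$\sum_k\Delta\,\mathbb E\|u_k(X^k)\|\le\sqrt{2(Mh+\Delta)\,\mathcal E_N}\longrightarrow0.$$

The values of $s$ form a grid in $[0,M]$ with mesh $\Delta/h$. By Eq. (14), the first expectation in Eq. (18) is Lipschitz in $s$, uniformly in $N$. Hence

$$\frac h\Delta B\ge\mathbb E\int_0^M\Big[\frac34\operatorname{tr}\Lambda_s^2-\frac s2\operatorname{tr}\Lambda_s^3-\frac{Q_s}{2h}\Big](X^N)\,\mathrm ds-o(1).$$

Diagonalizing $S$ and using Eq. (13), we compute

$$\int_0^M\Lambda_s^2\,\mathrm ds=S-\Lambda_M\succeq S-\frac IM,\qquad\int_0^Ms\Lambda_s^3\,\mathrm ds\preceq\frac S2,\qquad\int_0^MQ_s\,\mathrm ds\le\frac12\|\Gamma\nabla U\|^2\le2U.$$

Therefore

$$\frac h\Delta B+\frac1h\mathbb EU(X^N)\ge\frac12\mathbb E\operatorname{tr}S(X^N)-\frac dM-o(1).$$

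Since $S$ is bounded and continuous, $\mathbb E\operatorname{tr}S(X^N)\to\int\operatorname{tr}S\,\mathrm d\nu$. On $\{U=0\}$, we have $S=\sqrt2(1-\gamma)A^2(A^2+\gamma I)^{-3/4}$, which increases to $\sqrt2A^{1/2}$ as $\gamma\downarrow0$. Let $M\to\infty$ and then $\gamma\downarrow0$. $\square$

**Proof of Thm. 3.2(i).** The upper bound follows from Eq. (5). For the lower bound, pass to a subsequence realizing $\liminf\sqrt N(\mathcal L_N-\mathcal L_{RD})$, and choose controllers with $J_N\le\mathcal L_N+1/N$. By Eqs. (5) and (12),

$$\mathbb EK(X^N)+B=O(\sqrt\Delta),$$

and the laws of $X^N$ form a minimizing sequence for $F$. By Lemma A.1(a), a further subsequence converges weakly to an optimal reconstruction $\nu$. Apply Lemma A.4 with $U=K$ and $h=\sqrt\Delta$. With Eq. (12) and Lemma A.1(c), it gives

$$\liminf\sqrt N(\mathcal L_N-\mathcal L_{RD})\ge\frac1{\sqrt2}\int\operatorname{tr}\big[(\nabla^2K)^{1/2}\big]\,\mathrm d\nu\ge\frac\kappa{\sqrt2}.\qquad\square$$

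**Optimality of the exponent in Thm. 3.2(ii).** Let $\mathbb P_0=\mathcal N(0,I)$. By Eq. (9), the unique optimal reconstruction is $\delta_0$. Thus $\kappa=0$, and Eq. (5) gives an error of $O(N^{-2/3})$.

Take $U(y)=1-e^{-\|y\|^2/4}=1-2^{d/2}(g*\varphi_1)(y)$. By Pinsker's inequality and Eq. (9), every law $m$ satisfies

$$\int U\,\mathrm dm=2^{d/2}\int g\,\mathrm d(\mathbb P_0-m*\varphi_1)\le2^{d/2}\sqrt{F(m)-\mathcal L_{RD}}.$$

Suppose that $\mathcal L_N-\mathcal L_{RD}=o(N^{-2/3})$ along a subsequence. Choose controllers with $J_N\le\mathcal L_N+1/N$, and let $h=\Delta^{1/3}$. Eq. (12) gives $B=o(\Delta/h)$ and $\mathbb EU(X^N)=o(h)$, and the law of $X^N$ converges to $\delta_0$. Since $\nabla^2U(0)=I/2$, Lemma A.4 yields $0\ge d/2$, a contradiction. $\square$
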